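\documentclass[11pt]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\avg}{avg}

\title{Block Coordinate Descent Beyond the Nemirovski--Yudin Exponent\\ in the H\"older Smooth Setting}
\author{Claude}
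\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that coordinate methods can exceed the exponent that is optimal for gradient methods on H\"older smooth convex functions. Maia and Gutman proved that randomized block coordinate descent converges at the rate $O(k^{-\gamma})$ under block H\"older smoothness with exponent $\gamma$. The classical optimal rate for H\"older smooth functions is $O(k^{-(1+3\gamma)/2})$. Under the block condition of Maia and Gutman alone, we give a black-box method that uses $k$ partial gradients and converges at the rate $\widetilde O(k^{-\beta})$, where $\beta=(1+\gamma)(2-\gamma)/(3-2\gamma)$. This exceeds the classical exponent for every $\gamma<1/4$. At the nonsmooth endpoint $\gamma=0$, it lowers the complexity from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$, up to logarithms. We also prove that in high dimension no randomized method using full gradients can exceed the classical exponent on the same class with the same normalization. The main tool is an inequality that bounds the gradient noise near a random point by the relative entropy of that point.
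\end{abstract}

\section{Introduction}

This article studies how many partial gradients are needed to solve
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is convex and has a minimizer $x^*$ within a known distance $R$ of an initial point $x^0$. Recall that $f$ is \emph{H\"older smooth} with exponent $\gamma$ and constant $H$ if
\begin{equation}\label{eq:holder}
\|\nabla f(y)-\nabla f(x)\|\le H\|y-x\|^\gamma\quad\text{for all }x,y\in\R^d.
\end{equation}
Let $P_1,\dots,P_m$ be the projections onto $m$ blocks that partition the coordinates. Following Maia and Gutman \cite{MG}, we call $f$ \emph{block H\"older smooth} if
\begin{equation}\label{eq:block}
\|\nabla f(x+P_iu)-\nabla f(x)\|\le L\|P_iu\|^\gamma\quad\text{for all }x,u\in\R^d,\ 1\le i\le m.
\end{equation}
Here $L$ is the largest of their block constants. As in \cite{MG}, the left side contains the \emph{whole} gradient, and our analysis depends on this. For $\gamma=1$ and scalar blocks, $L$ is the restricted Lipschitz constant of \cite{LW}. Condition \eqref{eq:block} says that $x\mapsto f(x+P_iu)-f(x)$ is Lipschitz with constant $L\|P_iu\|^\gamma$. We take this as the definition, which lets us include $\gamma=0$ and nondifferentiable $f$.

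The condition holds with $L=O(1)$ for $\sum_j|x_j|^{1+\gamma}$, for the energy $\sum_{\{j,l\}}|x_j-x_l|^{1+\gamma}$ of a graph of bounded degree, for any function satisfying \eqref{eq:holder} with $H=O(1)$, and for the sum of these three. In each case the blocks are single coordinates. The first example has $H\asymp Ld^{(1-\gamma)/2}$, so the natural unit of error is
\[
\mathcal U:=L\,d^{\frac{1-\gamma}{2}}R^{1+\gamma}.
\]
The same power of $d$ appears when the $\ell_{1+\gamma}$ radius used in \cite{MG} is converted to a Euclidean one.

A \emph{query} is an evaluation of one partial gradient $P_i\nabla f(x)$, so $k$ queries amount to $T=k/m$ full gradients. Maia and Gutman \cite{MG} extended Nesterov's analysis \cite{Nes12} of randomized block coordinate descent (RBCD) to this setting and obtained the rate $T^{-\gamma}$. Accelerated gradient methods attain $HR^{1+\gamma}T^{-(1+3\gamma)/2}$ \cite{NN,Nes15}, and this is optimal under \eqref{eq:holder} \cite{NY,GN}. The same exponent results from treating H\"older smoothness as inexact Lipschitz smoothness, because acceleration accumulates the errors \cite{DGN}. Better exponents are available when $f$ has an explicit structure that can be smoothed \cite{Nes05,FR}. For instance, Xin and Deng \cite{XD} obtain $T^{-(1+\gamma)}$ for $\ell_{1+\gamma}$ regression from products with the data matrix. Better exponents also arise when the feasible set and the smoothness are measured in different norms \cite{MBGM}. We know of no published black-box rate under \eqref{eq:block} with an exponent above $(1+3\gamma)/2$.

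Our main result is a method that, after $k=mT$ queries, returns $\bar x$ with
\begin{equation}\label{eq:rate}
\E f(\bar x)-f^*=\widetilde O\big(\mathcal U\,T^{-\beta}\big),\qquad
\beta:=\frac{(1+\gamma)(2-\gamma)}{3-2\gamma}
=\frac{1+3\gamma}{2}+\frac{(1-\gamma)(1-4\gamma)}{2(3-2\gamma)}.
\end{equation}
The notation $\widetilde O$ hides logarithmic factors. We also show that every method that evaluates $T$ full gradients has worst-case error $\Omega(\mathcal U\,T^{-(1+3\gamma)/2})$ once $d$ exceeds a polynomial in $T$. So for $\gamma<1/4$, querying one coordinate at a time improves the exponent of the rate.

The method minimizes a smoothed average of $B$ copies of $f$. Each copy is shifted by a Gaussian vector that is drawn once and then kept fixed. Informally, an iterate has only $d$ degrees of freedom, so it cannot lie on the kinks of all the copies at once. A typical copy is then rough in only about $d/B$ directions. Gaussian smoothing with fresh samples is classical \cite{DBW}, and our outer loop is an accelerated variance reduction scheme of the kind introduced in \cite{AZ,LLZ}. The new ingredient is the noise estimate of Section~\ref{sec:noise}, which makes the informal count precise.

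The result has limits. For $\gamma\ge1/4$, \eqref{eq:rate} improves on $T^{-\gamma}$ but not on the classical exponent, and we do not claim that $\beta$ is optimal. Also, we count queries only. The method stores $O(B)$ vectors, and consecutive query points differ in all coordinates.

The remainder of the article has five sections.
\begin{itemize}
\item \textit{Section \ref{sec:method}} fixes the notation and states the method.
\item \textit{Section \ref{sec:noise}} bounds gradient noise by relative entropy (Theorem \ref{thm:entropy}) and applies the bound to the shifted copies.
\item \textit{Section \ref{sec:convex}} proves \eqref{eq:rate} (Theorem \ref{thm:main}).
\item \textit{Section \ref{sec:strong}} derives the exponent $2\beta/(1-\gamma)$ for locally strongly convex objectives (Corollary \ref{cor:strong}).
\item \textit{Section \ref{sec:lower}} proves the lower bound for full-gradient methods (Theorem \ref{thm:lower}).
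\end{itemize}

\section{Notation and Parameter Selection}\label{sec:method}

This section sets the parameters, records the standard facts that we use, and states the method.

The method has one free parameter, a real number $h\ge2$. Put $t:=R/(h^3\sqrt d)$ and replace $f$ by $x\mapsto f(x^0+tx)/(Lt^{1+\gamma})$. Until Theorem \ref{thm:main} we therefore assume
\begin{equation}\label{eq:normal}
L=1,\qquad x^0=0,\qquad x^*\in\cX:=\{x:\|x\|\le h^3\sqrt d\}.
\end{equation}
The other parameters are
\begin{gather*}
B:=\big\lfloor h^{\frac{2-2\gamma}{2-\gamma}}\big\rfloor,\qquad a:=B^{\gamma/2},\qquad \Gamma:=2+\log B,\qquad \omega:=216\,\Gamma a,\qquad \mu:=2\omega,\\
\theta:=h^{-2},\qquad \Lambda:=\lceil\log(dh^{11})\rceil,\qquad S:=\lceil h^2\rceil\Lambda,\qquad \cE:=\frac{18\,\omega^2d\log h}{B}.
\end{gather*}
The choice of $B$ gives
\begin{equation}\label{eq:B}
1\le B\le h,\qquad h^{\gamma-1}\le a/B\le 2h^{\gamma-1}.
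\end{equation}

The letter $\zeta$ always denotes a standard Gaussian vector in $\R^d$ that is independent of everything introduced before it. We write $\avg_b$ for $\frac1B\sum_{b=1}^B$ and define
\[
f_r(x):=\E f(x+r\zeta),\qquad \phi:=f_1,\qquad V(y):=\E\|\nabla f(y+\zeta)-\nabla\phi(y)\|^2 .
\]
A convex function is differentiable almost everywhere, so $\nabla f(y+\zeta)$ exists almost surely. We also set
\[
\Phi_y(p):=\phi(p)+\frac\mu2\|p-y\|^2,\qquad M(y):=\min_p\Phi_y(p),
\]
and we let $\prox(y)$ be the minimizer. The map $\prox$ is nonexpansive. The Moreau envelope $M$ is convex, its gradient is $\mu$-Lipschitz, and
\begin{equation}\label{eq:moreau}
\nabla M\big(p+\nabla\phi(p)/\mu\big)=\nabla\phi(p)\quad\text{for all }p.
\end{equation}
Finally, the second difference of $f$ along the $j$-th coordinate is
\[
\Delta_j(z,\ell):=f(z+\ell e_j)+f(z-\ell e_j)-2f(z).
\]

\begin{lemma}[Gaussian Smoothing]\label{lem:smooth}
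For all $x\in\R^d$, $\ell,r>0$, and $s\ge0$:
\begin{enumerate}
\item $0\le\Delta_j(x,\ell)\le\ell^{1+\gamma}$ and $f(x)-f^*\le d(d+\|x-x^*\|^2)$;
\item $0\le\E f_s(x+r\zeta)-f_s(x)\le d\,r^{1+\gamma}$;
\item $f_r$ is smooth and convex, and $\|\nabla^2f_r(x)P_i\|\le r^{\gamma-1}$ for every $i$.
\end{enumerate}
Moreover, if $X$ is a random point of $\cX$ and $\xi$ is a standard Gaussian vector, not necessarily independent of $X$, then
\begin{equation}\label{eq:crude}
\E\phi(X+h\xi)-f^*\le d^2h^{10}\le e^{\Lambda}d/B .
\end{equation}
\end{lemma}

\noindent The proof is in Appendix \ref{app:smooth}. By part 1 and convexity, $\nabla f$ grows at most linearly, so all the iterates below have finite moments.

For a random vector $Y$, let $\Ent(Y)$ be its differential entropy and $\KL(Y\,\|\,Q)$ the relative entropy of its law with respect to $Q$. If $Y$ has density $\psi^2$, its Fisher information is $J(Y):=4\int\|\nabla\psi\|^2$. We use the chain rule, convexity, and the data processing inequality for relative entropy \cite{CT}, together with four standard facts \cite{BGL}.
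\begin{itemize}
\item[(G1)] \emph{Poincar\'e inequality.} If $u$ is $c$-Lipschitz, then $\Var u(\zeta)\le c^2$.
\item[(G2)] \emph{De Bruijn's identity.} If $\E\|Y\|^2<\infty$, then $\frac{d}{ds}\Ent(Y+\sqrt s\zeta)=\frac12J(Y+\sqrt s\zeta)$ for $s>0$, and the right side is nonincreasing in $s$.
\item[(G3)] \emph{Entropy inequality.} $\E u(Y)\le\KL(Y\,\|\,Q)+\log\int e^u\,dQ$.
\item[(G4)] \emph{Dual transport inequality} \cite{Tal,BG}. If $Q=\cN(0,\tau^2I)$ and $u$ is continuous and $Q$-integrable, then
\[
\int\exp\Big(\inf_{z'}\Big\{u(z')+\frac{\|z-z'\|^2}{2\tau^2}\Big\}\Big)dQ(z)\le\exp\int u\,dQ .
\]
\end{itemize}

Algorithm \ref{alg:inner} is RBCD applied to $\Phi_y$ with noisy partial gradients. It makes at most $6m\Lambda$ queries. Algorithm \ref{alg:outer} uses it to minimize
\[
F(x):=\avg_bM_b(x),\qquad M_b(x):=M(x+h\xi^b).
\]

\begin{algorithm}[H]
\caption{$\mathrm{RBCD}(y)$}\label{alg:inner}
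Set $p:=y$ and draw $n$ uniformly from $\{4m\Lambda,\dots,4m\Lambda+m-1\}$\;
\For{$n$ steps}{
Draw $i$ uniformly from $\{1,\dots,m\}$, and draw a fresh $\zeta$\;
$p:=p-\frac1{2\mu}P_i\big(\nabla f(p+\zeta)+\mu(p-y)\big)$\;}
Draw a fresh $\zeta$ and return $\big(p,\nabla f(p+\zeta)\big)$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{Block Coordinate Descent on Shifted Copies}\label{alg:outer}
Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^B$, and set $\tilde x^0:=z:=0$\;
\For{$s=0,\dots,S-1$}{
$\alpha_s:=(1-\theta)^{S-1-s}/(8\mu\theta)$\;
$(\tilde p_b,\tilde g_b):=\mathrm{RBCD}(\tilde x^s+h\xi^b)$ for $b=1,\dots,B$\;
\For{$B$ steps}{
$x:=(1-\theta)\tilde x^s+\theta z$\;
Draw $c$ uniformly from $\{1,\dots,B\}$ and set $(p_c,g_c):=\mathrm{RBCD}(x+h\xi^c)$\;
$v:=g_c-\tilde g_c+\avg_b\tilde g_b$\;
$z:=$ the projection of $z-\alpha_sv$ onto $\cX$\;
$x^+:=(1-\theta)\tilde x^s+\theta z$\;}
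$\tilde x^{s+1}:=$ the mean of the $B$ points $x^+$\;}
$(\tilde p_b,\tilde g_b):=\mathrm{RBCD}(\tilde x^S+h\xi^b)$ for $b=1,\dots,B$\;
Return $\bar x:=\avg_b\tilde p_b$\;
\end{algorithm}

\section{Noise Analysis: Gradient Variance and Relative Entropy}\label{sec:noise}

The noise $V(y)$ can be of order $d$, as it is for $f=\|\cdot\|_1$ at $y=0$. This section shows that along the run of Algorithm \ref{alg:outer} it is typically much smaller. Lemmata \ref{lem:quotient} and \ref{lem:line} bound the noise by curvature and Fisher information. Lemma \ref{lem:det} bounds curvature by relative entropy. Theorem \ref{thm:entropy} combines the three, and Lemma \ref{lem:copies} applies it to the shifted copies.

We measure roughness along the $j$-th coordinate by the length
\[
\lambda_j(z):=\max\big\{\ell\in[1,\sqrt B]:\Delta_j(z,\ell)\le\ell^\gamma\big\}.
\]
By convexity, $\Delta_j(z,\ell)/\ell^\gamma$ is continuous and nondecreasing in $\ell$. By Lemma \ref{lem:smooth}, it is at most $1$ at $\ell=1$. The set above is therefore a closed interval with left end $1$. If $\lambda_j(z)<\sqrt B$, then $\Delta_j(z,\lambda_j(z))=\lambda_j(z)^\gamma$.

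\begin{lemma}[Difference Quotients]\label{lem:quotient}
For every $y\in\R^d$, we have $V(y)\le18\sum_{j=1}^d\E\,\lambda_j(y+\zeta)^{2\gamma-2}$. In particular, $V(y)\le18d$.
\end{lemma}

\begin{proof}
Fix $j$, put $Z:=y+\zeta$, and let $\ell$ be a median of $\lambda_j(Z)$. Define
\[
q(z):=\frac{f(z+\ell e_j)-f(z-\ell e_j)}{2\ell},\qquad \Delta(z):=\Delta_j(z,\ell).
\]
The derivative $\partial_jf$ lies between the backward and forward difference quotients, so $|\partial_jf-q|\le\Delta/(2\ell)$. By \eqref{eq:block}, $q$ is $\ell^{\gamma-1}$-Lipschitz and $\Delta$ is $2\ell^\gamma$-Lipschitz on $\R^d$. Thus (G1) gives $\Var q(Z)\le\ell^{2\gamma-2}$ and $\Var\Delta(Z)\le4\ell^{2\gamma}$.

With probability at least $1/2$, we have $\lambda_j(Z)\ge\ell$ and hence $\Delta(Z)\le\ell^\gamma$. A mean and a median differ by at most one standard deviation. So $\E\Delta(Z)\le3\ell^\gamma$ and $\E\Delta(Z)^2\le13\ell^{2\gamma}$. It follows that
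\[
\sqrt{\Var\partial_jf(Z)}\le\big(1+\sqrt{13}/2\big)\ell^{\gamma-1}\le3\ell^{\gamma-1}.
\]
We also have $\lambda_j(Z)\le\ell$ with probability at least $1/2$, so $\ell^{2\gamma-2}\le2\,\E\lambda_j(Z)^{2\gamma-2}$. Summing over $j$ completes the proof.
\end{proof}

The next proof uses a one-dimensional inequality of Fefferman--Phong type \cite{Fef}.

\begin{lemma}[Noise, Curvature, and Fisher Information]\label{lem:line}
For every random vector $Y$,
\[
\E V(Y)\le\frac{18a^2d}{B}+36\,\Gamma\Big(a\,\E\tr\nabla^2\phi(Y)+\frac{a^2}{4}J(Y+\zeta)\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi^2$ be the density of $Y+\zeta$, which is smooth and positive. Restrict $f$, $\psi$, and $\lambda=\lambda_j$ to a line parallel to $e_j$, which we identify with $\R$. Let the measure $\kappa$ be the second derivative of the restriction of $f$.

Take $u$ with $\lambda=\lambda(u)<\sqrt B$, and put $I_u:=[u-\lambda,u+\lambda]$. Then
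\[
\lambda^\gamma=\int(\lambda-|w-u|)_+\,d\kappa(w)\le\lambda\,\kappa(I_u).
\]
For $w\in I_u$, the Cauchy--Schwarz inequality gives $\psi(u)^2\le2\psi(w)^2+2\lambda\int_{I_u}(\psi')^2$. We average this over $w\in I_u$ with respect to $\kappa$ and use $\kappa(I_u)\ge\lambda^{\gamma-1}$ and $\lambda^\gamma\le a$. The result is
\[
\lambda(u)^{2\gamma-2}\psi(u)^2\le\frac2{\lambda(u)}\Big(a\int_{I_u}\psi^2\,d\kappa+a^2\int_{I_u}(\psi')^2\Big).
\]
If $w\in I_u$, then $\max\{1,|u-w|\}\le\lambda(u)\le\sqrt B$. Hence, for each $w$,
\[
\int\frac{\mathbf 1\{w\in I_u\}}{\lambda(u)}\,du\le\int_{-\sqrt B}^{\sqrt B}\frac{ds}{\max\{1,|s|\}}=\Gamma .
\]
Tonelli's theorem now yields
\[
\int_{\{\lambda<\sqrt B\}}\lambda^{2\gamma-2}\psi^2\le2\Gamma\Big(a\int\psi^2\,d\kappa+a^2\int(\psi')^2\Big).
\]

Integrate over all lines parallel to $e_j$. The term $\int\psi^2\,d\kappa$ becomes $\E\,\partial_{jj}\phi(Y)$, as one sees by conditioning on $Y$ and integrating by parts. The terms $\int(\psi')^2$, summed over $j$, become $J(Y+\zeta)/4$. At the remaining points, $\lambda_j^{2\gamma-2}=B^{\gamma-1}=a^2/B$. Lemma \ref{lem:quotient} completes the proof.
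\end{proof}

The map $y\mapsto y+s\nabla f_r(y)$ expands volume wherever $f_r$ is curved in many directions. The next lemma uses this to show that such places cannot carry much Gaussian mass. It is a functional relative of Vitale's bound on the Wills functional \cite{Vit}.

\begin{lemma}[Volume Expansion]\label{lem:det}
Let $\varphi=f_r$ with $r>0$. If $\KL(Y\,\|\,\cN(c,\tau^2I))\le K$, then for every $s>0$,
\[
\E\log\det\big(I+s\nabla^2\varphi(Y)\big)\le K+4sd\,\tau^{\gamma-1}.
\]
\end{lemma}

\begin{proof}
Write $D(w,y):=\varphi(w)-\varphi(y)-\ip{\nabla\varphi(y)}{w-y}$. Put $\tau_1:=\tau/\sqrt2$ and $\eta:=s/\tau_1^2$. For $w\in\R^d$, let $c_w:=(c+w)/2$ and $Q_w:=\cN(c_w,\tau_1^2I)$. We first claim that
\begin{equation}\label{eq:wills}
\int\det\big(I+s\nabla^2\varphi(y)\big)\,e^{-\eta D(w,y)}\,dQ_w(y)\le\exp\big(\eta d\tau^{1+\gamma}\big).
\end{equation}
With $g=\nabla\varphi(y)$, the substitution $z=y-c_w+sg$ is a diffeomorphism of $\R^d$. It turns the left side into
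\[
\int\exp\Big(\eta\Big[\ip gz-\frac s2\|g\|^2-D(w,y)\Big]\Big)\,d\cN(0,\tau_1^2I)(z).
\]
For every $z'$, convexity gives $\ip g{z'}-D(w,y)\le\varphi(w+z')-\varphi(w)$. Also, $\ip g{z-z'}-\frac s2\|g\|^2\le\|z-z'\|^2/(2s)$. The exponent is therefore at most
\[
u(z')+\frac{\|z-z'\|^2}{2\tau_1^2},\qquad u(z'):=\eta\big(\varphi(w+z')-\varphi(w)\big).
\]
Now (G4) and part 2 of Lemma \ref{lem:smooth} prove \eqref{eq:wills}.

Let $W:=Y+\tau\zeta$. If $Y$ had law $\cN(c,\tau^2I)$, its conditional law given $W$ would be $Q_W$. By the chain rule, the relative entropy of the actual conditional law with respect to $Q_W$ therefore has mean at most $K$. We apply (G3) conditionally on $W$ and use \eqref{eq:wills}:
\[
\E\log\det\big(I+s\nabla^2\varphi(Y)\big)\le K+\eta d\tau^{1+\gamma}+\eta\,\E D(W,Y).
\]
Finally, $\E D(W,Y)=\E[\varphi(Y+\tau\zeta)-\varphi(Y)]\le d\tau^{1+\gamma}$ and $\eta=2s/\tau^2$.
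\end{proof}

We can now prove the main estimate of this section.

\begin{theorem}[Entropy Bound for Gradient Noise]\label{thm:entropy}
Let $Y_0$ and $Y$ be random vectors on the same probability space, let $c\in\R^d$, and put
\[
K:=\KL\big(Y_0\,\|\,\cN(c,h^2I)\big)+\E\|Y-Y_0\|^2+\frac dB .
\]
Then $\E\tr\nabla^2\phi(Y)\le\omega K$ and $\E V(Y)\le\omega^2K$.
\end{theorem}

\begin{proof}
We may assume $K<\infty$, in which case $\E\|Y\|^2<\infty$. Write $\cT:=\E\tr\nabla^2\phi(Y)$ and $\cV:=\E V(Y)$. Both are finite, by Lemmata \ref{lem:smooth} and \ref{lem:quotient}.

Put $Y':=Y+\zeta/\sqrt2$ and $\tau^2:=h^2+\frac12$. Compare the pair $(Y_0,\,Y-Y_0+\zeta/\sqrt2)$ with $\cN(c,h^2I)\otimes\cN(0,\frac12I)$. By the chain rule and convexity, the relative entropy is at most $K-d/B$. The two components add up to $Y'$, so data processing gives
\begin{equation}\label{eq:KLprime}
\KL\big(Y'\,\|\,\cN(c,\tau^2I)\big)\le K-d/B.
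\end{equation}

We first bound $\cV$ in terms of $\cT$. Let $Z:=Y+\zeta$. By (G2), $\Ent(Z)-\Ent(Y')\ge J(Z)/4$. Since $\E\|Z-c\|^2=\E\|Y'-c\|^2+d/2$,
\[
0\le\KL\big(Z\,\|\,\cN(c,\tau^2I)\big)\le K-\frac dB-\frac{J(Z)}4+\frac d{4\tau^2}.
\]
As $\tau^2\ge B$, this gives $J(Z)/4\le K$. Lemma \ref{lem:line} and $\Gamma\ge2$ then imply
\begin{equation}\label{eq:VT}
\cV\le36\,\Gamma a\,\cT+45\,\Gamma a^2K.
\end{equation}

Next we bound $\cT$ in terms of $\cV$. Let $\varphi:=f_{1/\sqrt2}$, so that $\cT=\E\tr\nabla^2\varphi(Y')$. Gaussian integration by parts gives
\[
\nabla^2\varphi(y)=\sqrt2\,\E\big[\big(\nabla f(y+\zeta/\sqrt2)-\nabla\varphi(y)\big)\zeta^\top\big].
\]
By Bessel's inequality, $\|\nabla^2\varphi(y)\|_F^2\le2\,\E\|\nabla f(y+\zeta/\sqrt2)-\nabla\varphi(y)\|^2$. The law of total variance, applied conditionally on $Y$, then gives $\E\|\nabla^2\varphi(Y')\|_F^2\le2\cV$.

Take $s:=1/(72\Gamma a)$. We apply Lemma \ref{lem:det} to $Y'$ with \eqref{eq:KLprime}, and use $\log(1+x)\ge x-x^2/2$ on each eigenvalue. Together with $\tau^{\gamma-1}\le a/B$ from \eqref{eq:B}, this gives
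\[
s\cT-s^2\cV\le K-\frac dB+\frac{4sad}B\le K .
\]
Thus $\cT\le K/s+s\cV$. Substitute this into \eqref{eq:VT}, noting that $36\Gamma a=1/(2s)$ and $45\Gamma a^2\le1/(2s^2)$. We obtain $\cV\le\cV/2+K/s^2$. Hence $\cV\le2K/s^2$ and $\cT\le3K/s$. Since $\omega=3/s$, the proof is complete.
\end{proof}

The iterates of Algorithm \ref{alg:outer} depend on the shifts. We control this dependence through mutual information, as is done in adaptive data analysis \cite{RZ}.

\begin{lemma}[Noise of the Shifted Copies]\label{lem:copies}
Let $X\in\cX$ and $p_1,\dots,p_B\in\R^d$ be random, with arbitrary dependence on each other and on $\xi^1,\dots,\xi^B$. Then
\[
\avg_b\E V(p_b)\le\cE+\frac{\mu^2}2\avg_b\E\|p_b-\prox(X+h\xi^b)\|^2 .
\]
\end{lemma}

\begin{proof}
The ball $\cX$ has a $\sqrt{d/B}$-net with at most $(1+2h^3\sqrt B)^d\le h^{6d}$ points. Let $X'$ be a nearest net point to $X$. Let $K_b$ be the relative entropy of the conditional law of $\xi^b$ given $X'$, with respect to $\cN(0,I)$. Then $\E K_b$ is the mutual information $I(X';\xi^b)$. Since the shifts are independent,
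\begin{equation}\label{eq:info}
\sum_b\E K_b\le I(X';\xi^1,\dots,\xi^B)\le6d\log h .
\end{equation}

Fix $b$ and condition on $X'$. Put $y:=X'+h\xi^b$, $Y_0:=\prox(y)$, and $c:=\prox(X')$. Since $y=Y_0+\nabla\phi(Y_0)/\mu$,
\[
\Ent(y)-\Ent(Y_0)=\E\log\det\big(I+\nabla^2\phi(Y_0)/\mu\big)\le\frac1\mu\E\tr\nabla^2\phi(Y_0).
\]
We also have $\|Y_0-c\|\le\|y-X'\|$. So $K_0:=\KL(Y_0\,\|\,\cN(c,h^2I))$ is finite and satisfies
\[
K_0\le K_b+\frac1\mu\E\tr\nabla^2\phi(Y_0)\le K_b+\frac12\Big(K_0+\frac dB\Big).
\]
The last step is Theorem \ref{thm:entropy} with $Y=Y_0$. Hence $K_0+d/B\le2K_b+2d/B$.

Apply Theorem \ref{thm:entropy} again, now with $Y=p_b$. Because $\prox$ is nonexpansive,
\[
\|p_b-Y_0\|^2\le2\|p_b-\prox(X+h\xi^b)\|^2+2d/B.
\]
After removing the conditioning, we get
\[
\E V(p_b)\le\omega^2\Big(2\,\E K_b+\frac{4d}B+2\,\E\|p_b-\prox(X+h\xi^b)\|^2\Big).
\]
Average over $b$, and use \eqref{eq:info}, $4\le6\log h$, and $2\omega^2=\mu^2/2$.
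\end{proof}

\section{Convergence Analysis: Convex Objectives}\label{sec:convex}

This section proves the main convergence theorem. We first bound the error of Algorithm \ref{alg:inner} (Lemma \ref{lem:inner}). We then establish a decrease inequality for one stage of Algorithm \ref{alg:outer} (Lemma \ref{lem:outer}).

\begin{lemma}[Accuracy of RBCD]\label{lem:inner}
Let $X$ be a random point of $\cX$ that may depend on the shifts. For each $b$, run Algorithm \ref{alg:inner} from $y_b:=X+h\xi^b$ with fresh randomness, and let $p_b$ be the point it returns. Then
\[
\avg_b\E\|\nabla\Phi_{y_b}(p_b)\|^2\le18\,\cE,\qquad \avg_b\E V(p_b)\le18\,\cE .
\]
\end{lemma}

\begin{proof}
Let $p_b^n$ be the $n$-th iterate of the $b$-th run, continued indefinitely. Put
\[
\delta_n:=\avg_b\E[\Phi_{y_b}(p_b^n)-M(y_b)],\quad G_n:=\avg_b\E\|\nabla\Phi_{y_b}(p_b^n)\|^2,\quad V_n:=\avg_b\E V(p_b^n).
\]
Strong convexity gives $G_n\ge2\mu\delta_n$ and $\mu\|p-\prox(y)\|\le\|\nabla\Phi_y(p)\|$. So Lemma \ref{lem:copies} implies
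\begin{equation}\label{eq:Vn}
V_n\le\cE+G_n/2.
\end{equation}
By Lemma \ref{lem:smooth}, $\Phi_y$ has curvature at most $1+\mu\le2\mu$ within each block. The block descent inequality, averaged over $i$ and $\zeta$, gives
\begin{equation}\label{eq:innerdec}
\delta_{n+1}\le\delta_n-\frac{G_n}{2\mu m}+\frac{G_n+V_n}{4\mu m}\le\delta_n-\frac{G_n}{8\mu m}+\frac{\cE}{4\mu m}.
\end{equation}
Since $G_n\ge2\mu\delta_n$, it follows that $\delta_n\le e^{-n/(4m)}\delta_0+\cE/\mu$.

We have $M\ge f^*$, so \eqref{eq:crude} gives $e^{-\Lambda}\delta_0\le d/B\le\cE/\mu$. Thus $\delta_{4m\Lambda}\le2\cE/\mu$. Now sum \eqref{eq:innerdec} over the $m$ possible values of the stopping index. The mean of $G_n$ over these values is at most $8\mu\delta_{4m\Lambda}+2\cE\le18\cE$. The second claim follows from \eqref{eq:Vn}.
\end{proof}

Let $A_s:=\E[F(\tilde x^s)-F(x^*)]$, and let $D_s$ be the value of $\E\|z-x^*\|^2$ after $s$ stages.

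\begin{lemma}[Sufficient Decrease]\label{lem:outer}
For $0\le s<S$,
\[
A_{s+1}\le(1-\theta)A_s+\frac\theta{2\alpha_sB}(D_s-D_{s+1})+\frac{30\,\cE}\mu .
\]
\end{lemma}

\begin{proof}
Consider one step of stage $s$, which takes $z$ to $z^+$. Abbreviate $\tilde x=\tilde x^s$ and $\alpha=\alpha_s$. Both $x$ and $\tilde x$ lie in $\cX$. For the analysis, suppose that $(p_b,g_b)=\mathrm{RBCD}(x+h\xi^b)$ is run for every $b$ before $c$ is drawn. This does not change the law of the iterates. Put
\[
\bar g_b:=\nabla\phi(p_b),\qquad \bar g:=\avg_b\bar g_b,\qquad r_b:=\nabla\Phi_{x+h\xi^b}(p_b).
\]
By \eqref{eq:moreau}, $\bar g_b=\nabla M_b(x+r_b/\mu)$. In particular, $\|\bar g_b-\nabla M_b(x)\|\le\|r_b\|$.

Let $l_b$ be the affine function tangent to $M_b$ at $x+r_b/\mu$, and let $l:=\avg_bl_b$. Each $M_b$ is convex with $\mu$-Lipschitz gradient. Hence, for every $u$,
\begin{equation}\label{eq:model}
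\frac1{2\mu}\avg_b\|\nabla M_b(u)-\bar g_b\|^2\le F(u)-l(u)\le\mu\|u-x\|^2+\frac1\mu\avg_b\|r_b\|^2 .
\end{equation}

Given the past and the points $p_b$, the vector $v$ has mean $\bar g$. Put $\mathcal Q:=\avg_b\E\|\bar g_b-\nabla M_b(\tilde x)\|^2$. Lemma \ref{lem:inner} at $\tilde x$ bounds both the variance and the squared bias of $\tilde g_b$, so $\avg_b\E\|\tilde g_b-\nabla M_b(\tilde x)\|^2\le36\cE$. Using Lemma \ref{lem:inner} at $x$ as well, we obtain
\begin{equation}\label{eq:var}
\E\|v-\bar g\|^2\le\avg_b\E\|g_b-\tilde g_b\|^2=\avg_b\E\big[V(p_b)+\|\bar g_b-\tilde g_b\|^2\big]\le90\,\cE+2\mathcal Q.
\end{equation}

The projection inequality and Young's inequality give
\begin{align*}
\ip{\bar g}{z^+-x^*}\le{}&\frac{\|z-x^*\|^2-\|z^+-x^*\|^2}{2\alpha}-\frac{\|z^+-z\|^2}{4\alpha}\\
&+\alpha\|v-\bar g\|^2+\ip{\bar g-v}{z-x^*},
\end{align*}
and the last term has mean zero. Moreover, $x^+-x=\theta(z^+-z)$ and
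\[
l(x^+)=(1-\theta)l(\tilde x)+\theta l(x^*)+\theta\ip{\bar g}{z^+-x^*}.
\]
Apply the right half of \eqref{eq:model} at $x^+$, and the left half at $\tilde x$ and $x^*$. With \eqref{eq:var}, this yields
\begin{align*}
\E[F(x^+)-F(x^*)]\le{}&(1-\theta)A_s+\frac\theta{2\alpha}\E\big[\|z-x^*\|^2-\|z^+-x^*\|^2\big]+\frac{18\cE}\mu+90\alpha\theta\cE\\
&+\Big(\mu\theta^2-\frac\theta{4\alpha}\Big)\E\|z^+-z\|^2+\Big(2\alpha\theta-\frac{1-\theta}{2\mu}\Big)\mathcal Q .
\end{align*}
Since $\alpha\theta\le1/(8\mu)$ and $\theta\le1/2$, the second line is nonpositive, and the two terms in $\cE$ sum to at most $30\cE/\mu$. Averaging over the $B$ steps and using the convexity of $F$ completes the proof.
\end{proof}

We state the main theorem in the original units.

\begin{theorem}[Convergence: Convex Objective Functions]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\gamma\in[0,1]$, and let $f$ be a convex function that satisfies \eqref{eq:block} and has a minimizer within distance $R$ of $x^0$. For every $h\ge2$, Algorithm \ref{alg:outer}, run under the normalization \eqref{eq:normal}, makes at most
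\[
C\,m\,h^{\frac{6-4\gamma}{2-\gamma}}\log^2(dh)
\]
queries. Its output, mapped back to the original variables, satisfies
\[
\E f(\bar x)-f^*\le C\,L\,d^{\frac{1-\gamma}2}R^{1+\gamma}\,\frac{\log^2h}{h^{2(1+\gamma)}} .
\]
In particular, the rate \eqref{eq:rate} holds.
\end{theorem}

\begin{proof}
The method calls Algorithm \ref{alg:inner} $(2S+1)B$ times. It therefore makes $O(mBh^2\Lambda^2)$ queries, which is the first claim.

For the second claim we work under \eqref{eq:normal}. Multiply the inequality of Lemma \ref{lem:outer} by $(1-\theta)^{S-1-s}$ and sum over $s$. By the choice of $\alpha_s$, both the $A_s$ and the $D_s$ telescope:
\[
A_S\le(1-\theta)^SA_0+\frac{4\mu\theta^2}BD_0+\frac{30\,\cE}{\mu\theta}.
\]
We have $f^*\le M\le\phi$ and $(1-\theta)^S\le e^{-\Lambda}$, so \eqref{eq:crude} bounds the first term by $d$. Also, $\theta^2D_0\le dh^2$.

It remains to pass from $F$ to $f$. By Lemma \ref{lem:smooth},
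\[
\E F(x^*)\le f_{\sqrt{1+h^2}}(x^*)\le f^*+2dh^{1+\gamma}.
\]
Strong convexity gives $f(p)\le\Phi_y(p)\le M(y)+\|\nabla\Phi_y(p)\|^2/(2\mu)$. Hence, by convexity of $f$ and Lemma \ref{lem:inner},
\[
\E f(\bar x)\le\avg_b\E f(\tilde p_b)\le\E F(\tilde x^S)+9\cE/\mu.
\]
Combining these bounds, we get
\[
\E f(\bar x)-f^*\le2dh^{1+\gamma}+d+\frac{4\mu}B\,dh^2+39\,h^2\frac{\cE}\mu .
\]
Here $\cE/\mu=\frac92(\mu/B)\,d\log h$, and \eqref{eq:B} gives $\mu/B\le864(2+\log h)h^{\gamma-1}$. The right side is thus $O(dh^{1+\gamma}\log^2h)$. Multiplying by $Lt^{1+\gamma}$, where $t=R/(h^3\sqrt d)$, restores the original units. Finally, the ratio of the exponents $2(1+\gamma)$ and $(6-4\gamma)/(2-\gamma)$ is $\beta$.
\end{proof}

At $\gamma=1$ we recover, up to logarithms, the rate $LR^2(m/k)^2$ of accelerated coordinate descent \cite{Nes12}. At $\gamma=0$, the error $\varepsilon\,\mathcal U$ is reached after $\widetilde O(m\varepsilon^{-3/2})$ queries.

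\section{Convergence Analysis: Strongly Convex Objectives}\label{sec:strong}

This section obtains a faster rate by restarting. When $\gamma<1$, a function satisfying \eqref{eq:block} cannot be strongly convex on all of $\R^d$, because $\Delta_j(x,\ell)\le L\ell^{1+\gamma}$. We therefore assume only that
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\frac\sigma2\|x-x^*\|^2\quad\text{whenever }\|x-x^*\|\le R.
\end{equation}
This holds if $f$ is $\sigma$-strongly convex on that ball.

\begin{corollary}[Convergence: Strongly Convex Objective Functions]\label{cor:strong}
Assume \eqref{eq:growth} and the hypotheses of Theorem \ref{thm:main}. Let $0<\varepsilon<R$ and $0<\delta<1$. With probability at least $1-\delta$, a point within distance $\varepsilon$ of $x^*$ can be found using
\[
\widetilde O\Bigg(m+m\bigg(\frac{Ld^{(1-\gamma)/2}}{\sigma\varepsilon^{1-\gamma}}\bigg)^{1/\beta}\Bigg)
\]
queries.
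\end{corollary}

\begin{proof}
Suppose we have a point within distance $r\in[\varepsilon,R]$ of $x^*$. Apply Theorem \ref{thm:main} from this point with radius $r$, choosing $h$ so that the expected gap is at most $\sigma r^2/216$. The cost is within the stated bound. By \eqref{eq:growth} and convexity, any point at distance at least $r/6$ from $x^*$ has gap at least $\sigma r^2/72$. By Markov's inequality, the output is within $r/6$ of $x^*$ with probability at least $2/3$.

We boost this probability by the majority rule of \cite{NY}. Let $n:=\lceil\log_2(R/\varepsilon)\rceil$ and make $O(\log(2n/\delta))$ independent runs. With probability at least $1-\delta/n$, more than half of the outputs are within $r/6$ of $x^*$. In that case, some output is within $r/3$ of more than half of the outputs, and any such output is within $r/2$ of $x^*$. Repeating this halving step $n$ times proves the claim.
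\end{proof}

For $\gamma<1$, the squared distance thus decays with exponent $2\beta/(1-\gamma)$. The exponent in \cite{MG} is $2\gamma/(1-\gamma)$, and restarted accelerated gradient methods give $(1+3\gamma)/(1-\gamma)$ \cite{NN}. At $\gamma=0$, our rate is $\widetilde O(k^{-4/3})$ in place of $O(k^{-1})$.

\section{Lower Bound: Full-Gradient Methods}\label{sec:lower}

This final section shows that the improved exponent is out of reach of methods that use full gradients. The proof starts from Nemirovski's maximum of linear functions, locally smoothed and with random directions \cite{NY,GN,DG}. We add an infimal convolution over a box, which enforces \eqref{eq:block}.

\begin{theorem}[Lower Bound for Full Gradients]\label{thm:lower}
Let $\gamma\in[0,1]$, $L,R>0$, $T\ge1$, and $m=d\ge10^5(T+1)^6$. Consider any randomized method that evaluates $(f,\nabla f)$ at $T$ points and returns $\bar x$. There is a differentiable convex $f$ that satisfies \eqref{eq:block}, satisfies \eqref{eq:holder} with $H=Ld^{(1-\gamma)/2}$, and has a minimizer of norm at most $R$, such that
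\[
\E f(\bar x)-f^*\ge\frac{L\,d^{\frac{1-\gamma}2}R^{1+\gamma}}{1344\,(T+1)^{\frac{1+3\gamma}2}} .
\]
\end{theorem}

\begin{proof}
By scaling, we may take $L=3$ and $R=\sqrt d$. Put $n:=T+1$ and $\epsilon:=n^{-3/2}/28$. Let $[\cdot]$ denote coordinatewise projection onto $[-1,1]$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(s)=[s/\epsilon]$. With $\upsilon$ uniform on $[-1,1]^n$, define for $1\le k\le n$
\[
\chi_k(s):=\E\max_{l\le k}\,(s_l+\epsilon\upsilon_l-5\epsilon l),\qquad s\in\R^n.
\]
Each $\chi_k$ is convex, and its gradient lies in the probability simplex. The densities of $s+\epsilon\upsilon$ and $s'+\epsilon\upsilon$ differ by at most $\|s-s'\|_1/\epsilon$ in $L^1$, so $\nabla\chi_k$ is $(\sqrt n/\epsilon)$-Lipschitz. For $U\in\{\pm1\}^{n\times d}$ with rows $u_1,\dots,u_n$, let
\[
f^{(k)}(x):=\epsilon^\gamma\min_{p\in[-1,1]^d}\Big\{\frac d2\chi_k\Big(\frac{Up}d\Big)+\sum_{j=1}^d\psi(x_j-p_j)\Big\},\qquad f:=f^{(n)} .
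\]

\emph{Regularity.} Each $f^{(k)}$ is convex and has a minimizer in $[-1,1]^d$. As an infimal convolution with a smooth function, it is differentiable with $\epsilon^{\gamma-1}$-Lipschitz gradient. If $p$ attains the minimum, then $\partial_jf^{(k)}(x)=\epsilon^\gamma\psi'(x_j-p_j)$, so $\|\nabla f^{(k)}\|\le\epsilon^\gamma\sqrt d$. Since $\min\{2,s\}\le2s^\gamma$ for $s>0$, condition \eqref{eq:holder} holds with $H=2d^{(1-\gamma)/2}$.

Write $q:=\nabla\chi_k(Up/d)$ and $w:=\frac12U^\top q$, so that $\|w\|_\infty\le\frac12$. The optimality conditions give
\begin{equation}\label{eq:opt}
p_j=[x_j-\epsilon w_j],\qquad \partial_jf^{(k)}(x)=\epsilon^\gamma\operatorname{median}\{\psi'(x_j-1),\,w_j,\,\psi'(x_j+1)\}.
\end{equation}
Let $p',q',w'$ correspond to $x+re_j$. Each $p_l$ in \eqref{eq:opt} is nonincreasing in $w_l$, so
\[
\ip{w'-w}{p'-p}\le|w_j'-w_j|\min\{2,|r|\}\le\tfrac{\sqrt n}2\|q'-q\|\min\{2,|r|\}.
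\]
Co-coercivity of $\nabla\chi_k$ gives $\|q'-q\|^2\le\frac{2\sqrt n}{\epsilon d}\ip{w'-w}{p'-p}$. Therefore
\[
\|w'-w\|\le\frac{\sqrt{nd}}2\|q'-q\|\le\frac{n^{3/2}}{2\epsilon\sqrt d}\min\{2,|r|\}\le\frac12\min\{2,|r|\}.
\]
Taking $r=0$ shows that $p$ is unique. For $r\ne0$, \eqref{eq:opt} shows that the gradient changes by at most $\epsilon^\gamma\|w'-w\|+\epsilon^\gamma\min\{2,|r|/\epsilon\}\le3|r|^\gamma$. This proves \eqref{eq:block} for every $U$.

\emph{Hardness.} Fix the internal randomness of the method, and let $U$ be uniformly random. Consider the simulated run in which the $k$-th query $x^k$ is answered using $f^{(k)}$, and call its output $x^n$. Let $p^k$ be the minimizer in the definition of $f^{(k)}(x^k)$. Then $x^k$ depends only on $u_1,\dots,u_{k-1}$, and $p^k$ depends only on $u_1,\dots,u_k$. Also let $p^\circ:=-\operatorname{sign}(\sum_ku_k)$. By Khintchine's inequality, $\E\ip{u_k}{p^\circ}\le-d/\sqrt{2n}$. Consider the inequalities
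\[
\ip{u_k}{[x^k]}\ge-\frac{\epsilon d}2,\qquad \ip{u_l}{p^k}\le\epsilon d\quad(l>k),\qquad \ip{u_k}{p^\circ}\le-\frac d{2\sqrt n}.
\]
There are at most $2n^2$ of them. By Hoeffding's inequality, each fails with probability at most $e^{-\epsilon^2d/8}\le e^{-15n^3}$. So all of them hold with probability at least $1/2$, and we assume that they do.

Put $s:=Up^k/d$. By \eqref{eq:opt}, $\|p^k-[x^k]\|_\infty\le\epsilon/2$. Hence $s_k\ge-\epsilon$, while $s_l\le\epsilon$ for $l>k$. In the maximum defining $\chi_n(s)$, the $k$-th term thus exceeds every later term by at least $\epsilon$. So $\chi_n=\chi_k$ near $s$. By convexity, $p^k$ is also the minimizer in the definition of $f(x^k)$. Therefore $f$ and $f^{(k)}$ have the same value and gradient at $x^k$, and the simulated run is the true run on $f$.

Finally, $\chi_n(Up^n/d)\ge-\epsilon-5\epsilon n\ge-1/(4\sqrt n)$, whereas $\chi_n(Up^\circ/d)\le-1/(2\sqrt n)$. Hence
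\[
f(x^n)-f^*\ge\frac{\epsilon^\gamma d}{8\sqrt n}\ge\frac d{224}\,n^{-\frac{1+3\gamma}2}.
\]
Averaging over $U$ and the internal randomness shows that some fixed $U$ has expected gap at least half of this. Since $Ld^{(1-\gamma)/2}R^{1+\gamma}=3d$, the theorem follows.
\end{proof}

Accelerated gradient methods match this bound \cite{Nes15}, so $(1+3\gamma)/2$ is the exact exponent for full-gradient methods on the class in Theorem \ref{thm:lower}. Take $d=10^5(T+1)^6$ and $\gamma<1/4$. Algorithm \ref{alg:outer} can then be run with the same number $dT$ of partial derivatives. Its worst-case error is smaller than that of every full-gradient method by a factor of
\[
T^{\frac{(1-\gamma)(1-4\gamma)}{2(3-2\gamma)}},
\]
up to a constant and powers of $\log T$.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.} 18, 2018.
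\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{DGN} O. Devolder, F. Glineur, and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
\bibitem{DG} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{DBW} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{Fef} C. Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.} 9, 1983.
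\bibitem{FR} O. Fercoq and P. Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{LLZ} G. Lan, Z. Li, and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019.
\bibitem{LW} J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{MG} L. Farias Maia and D. H. Gutman. The randomized block coordinate descent method in the H\"older smooth setting. arXiv preprint, March 2024.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
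\bibitem{NN} A. Nemirovski and Yu. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.} 25, 1985.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes05} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{Nes12} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{Nes15} Yu. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152, 2015.
\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
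\bibitem{Vit} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{XD} B. Xin and Q. Deng. Optimal first-order methods for a class of structured H\"older-smooth problems. arXiv:2610.21595, 2026.
\end{thebibliography}

\appendix
\section{Technical Appendix}
\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

\noindent 1. The function $u(x):=f(x+\ell e_j)-f(x)$ is $\ell^\gamma$-Lipschitz, and $\Delta_j(x,\ell)=u(x)-u(x-\ell e_j)$. This gives the upper bound on $\Delta_j$, and convexity gives the lower bound. For $w=x-x^*$, convexity and the minimality of $x^*$ give
\[
f(x)-f^*\le\frac1d\sum_j\big(f(x^*+dw_je_j)-f^*\big)\le\frac1d\sum_j\Delta_j(x^*,d|w_j|)\le d^\gamma\sum_j|w_j|^{1+\gamma}\le d(d+\|w\|^2).
\]

\noindent 2. The lower bound is Jensen's inequality. For the upper bound, note that the second differences of $f_s$ are averages of those of $f$. Add the coordinates of $r\zeta$ one at a time. By the symmetry of $\zeta_j$ and part 1, each one increases the expectation by at most $\frac12\E|r\zeta_j|^{1+\gamma}\le r^{1+\gamma}$.

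\medskip
\noindent 3. By part 1, $f$ has polynomial growth, so $f_r$ is smooth and convex. Let $u$ be a unit vector in the range of $P_i$, and put $n:=\ip\zeta u$. The vector $\zeta-2nu$ is also standard Gaussian. Integration by parts therefore gives
\[
\nabla^2f_r(x)u=\frac1r\E[n\nabla f(x+r\zeta)]=\frac1{2r}\E\big[n\big(\nabla f(x+r\zeta)-\nabla f(x+r\zeta-2rnu)\big)\big].
\]
By \eqref{eq:block}, the norm of this vector is at most $(2r)^{\gamma-1}\E|n|^{1+\gamma}\le r^{\gamma-1}$.

\medskip
Finally, $\E\|X-x^*+h\xi\|^2\le8h^6d+2h^2d$. Parts 1 and 2 then give
\[
\E\phi(X+h\xi)-f^*\le d+d(d+8h^6d+2h^2d)\le9d^2h^6\le d^2h^{10}.
\]
The second inequality in \eqref{eq:crude} follows from $e^\Lambda\ge dh^{11}$ and $B\le h$. \qed

\end{document}
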